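# COLLAPSING THE DEPTH OF HARD ATTENTION TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leftmost hard attention transformers (HATs) without positional encoding or masking have recently been encoded into temporal logic, at a cost doubly exponential in the number of layers. We ask how many layers such a model can put to use. Over $k$ symbols the answer is $\Theta(\log k)$: every HAT, however deep, is equivalent to one with $O(\log k)$ layers. Although $\lceil\log_2 k\rceil$ layers let one position hear from every symbol, $\frac32\log_2 k-O(1)$ layers are necessary at any width, even to do noticeably better than chance. Conversely, $(2+o(1))\log_2 k$ layers suffice for vanishing error under any input distribution. With $h$ heads this bound becomes $(2+o(1))\log_{h+1}k$, and the constant 2 is optimal as $h$ grows. The lower bounds rest on the fact that attention counts determine hidden states. This fact also gives the number of sufficient reasons that a HAT can have, up to a constant factor in the exponent, for every depth and alphabet size.

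## 1 INTRODUCTION

Hard attention makes transformers accessible to logic and automata theory. Masked models have been characterised in terms of Linear Temporal Logic (LTL) (Yang et al., 2024; Jerad et al., 2025) and compared with it in succinctness (Bergsträßer et al., 2025). Anonymous (2027) implemented an exact LTL encoding of leftmost HATs without positional encoding or masking, together with a *sufficient reason* for each classification. For $L$ layers and $k$ symbols, both constructions pass through an auxiliary alphabet of size $k^{2^L}$. That work also observes that these HATs see only the order in which symbols first occur.

This observation raises a question that does not arise for masked models, whose power keeps growing with depth (Yang et al., 2024). Over a fixed alphabet there are only finitely many orders of first occurrence, so additional layers must eventually become useless. *At what depth does this happen?* Let $D(k)$ be the least $L$ such that every HAT over $k$ symbols is equivalent to one with at most $L$ layers. We know of no earlier study of this quantity.

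We prove that, for large $k$ and with logarithms in base 2,

$$\tfrac32\log k-6\;<\;D(k)\;\le\;O(\log k)$$

(Theorems 3.1 and 3.2). The lower bound holds even for approximation. In that setting we complement it with an upper bound of $(2+o(1))\log k$ (Theorem 3.3), and the two bounds meet asymptotically as the number of heads grows (Theorem 4.1). The excess over $\log k$ is due to tie-breaking: for HATs without ties, the answer is $\log k$ up to an additive 3 (Theorem 4.2). Finally, the maximum number of sufficient reasons grows doubly exponentially with depth at first, then singly exponentially, and then stops growing (Theorem 4.3).

The closest earlier tool is the description of a hidden state by the tuple of input symbols from which it was built (Hao et al., 2022; Jerad et al., 2025; Anonymous, 2027). Counting these tuples cannot give a lower bound beyond $\log k$, where $k^{2^L}$ already exceeds $k!$. We show that very few tuples occur. Our starting point is the known fact that an acyclic orientation of a hypergraph is determined by its in-degrees, which form a vertex of the hypergraphic polytope (Benedetti et al., 2019). We extend it to the adaptive, multi-layer computation behind a hidden state.

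Several other ideas come from parallel computing, whose connection with transformer depth was developed by Sanford et al. (2024). Beame & Håstad (1989) bound the parallel time of almost all Boolean functions by counting. Our upper bounds use sorting networks (Ajtai et al., 1983), random pivots (Reischuk, 1985), and the simulation of several network levels at once (Azar & Vishkin, 1987).

## 2 PRELIMINARIES

We fix an alphabet $\Sigma$ of $k\ge2$ symbols. Words are non-empty. The *reduction* of a word keeps only the first occurrence of each symbol. A language is *reduction-invariant* if membership depends only on the reduction. A *permutation* is a word containing each symbol exactly once. We write $[E]$ for the 0/1 indicator of a condition $E$.

### 2.1 HARD ATTENTION TRANSFORMERS

We use the model of Anonymous (2027). A HAT $T$ embeds the symbols as distinct row vectors $\mathbf x_a\in\mathbb R^d$, turning a word into a matrix $\mathbf X_0$. For $1\le\ell\le L$ it computes

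$$\mathbf X_\ell=\sigma(\mathbf A^\ell\mathbf X_{\ell-1}\mathbf V^\ell\mathbf O^\ell)+\mathbf X_{\ell-1}.\tag{1}$$

Here $\sigma$ is an activation function, and the 0/1 matrix $\mathbf A^\ell$ marks the leftmost maximum in each row of $\mathbf X_{\ell-1}\mathbf Q^\ell(\mathbf X_{\ell-1}\mathbf K^\ell)^T$. The word is accepted if all entries in the first row of $\mathbf X_L$ exceed a threshold $\theta$. We place no bound on the dimensions.

The auxiliary alphabets are $\Sigma_0=\Sigma$ and $\Sigma_\ell=\Sigma_{\ell-1}\times\Sigma_{\ell-1}$. We call their elements *states*. A position starts with its symbol as its state. If it is in state $s$ and attends to a position in state $t$, it moves to state $(s,t)$. For $s,t\in\Sigma_{\ell-1}$, Equation 1 gives the feature vector and the attention *score*

$$\mathbf x_{(s,t)}=\sigma(\mathbf x_t\mathbf V^\ell\mathbf O^\ell)+\mathbf x_s,\qquad \alpha^\ell(s,t)=\mathbf x_s\mathbf Q^\ell(\mathbf x_t\mathbf K^\ell)^T .$$

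We identify $s\in\Sigma_\ell$ with its tuple of *components* $(s_0,\dots,s_\ell)$, where $s_0$ is the symbol and $s_j\in\Sigma_{j-1}$ is the state attended to in layer $j$.

By induction on the layers, positions with the same symbol have the same state, and only first occurrences are attended to. Hence every HAT recognises a reduction-invariant language (Anonymous, 2027, Proposition 2), and we may speak of symbols attending to symbols. We write $w^\ell(a)$ for the state of symbol $a$ after $\ell$ layers on input $w$.

The *sufficient reason* $\Phi_T^w$ is an LTL formula built from the final state of the first position of $w$. A word satisfies it exactly when its own first position reaches that state (Anonymous, 2027, Definition 7 and Lemma 3).

### 2.2 SORTING NETWORKS

A *comparator* acts on two wires, placing the smaller of their values on one designated wire and the larger on the other. A *level* is a set of comparators on disjoint wires. A *sorting network* is a sequence of levels that sorts every input. We use the theorem of Ajtai et al. (1983): for every $M\ge2$ there is a sorting network on $M$ wires with $O(\log M)$ levels.

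## 3 THE DEPTH OF HATS

To recognise an arbitrary reduction-invariant language, a HAT must discover the order of the symbols and bring it to the first position. Order is visible only through tie-breaking, and we show that all the ties in one layer reveal at most $2k$ bits. Discovering $\log k!\approx k\log k$ bits therefore takes at least about $\frac12\log k$ layers. The last $\log k$ layers hardly help. Few symbols still influence the output there, and these layers contribute only $O(k)$ bits in total.

### 3.1 COUNTING STATES

We first state the lower bound.

**Theorem 3.1.** *For all sufficiently large $k$, there is a reduction-invariant language such that every HAT with at most $\frac32\log k-6$ layers classifies at most a fraction $\frac12+2^{-k/3}$ of the permutations correctly.*

The proof uses only that scores and acceptance are functions of states. It therefore remains valid if arbitrary position-wise maps, such as feed-forward networks, are added to the model.

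**Definition 1.** *Let $w$ contain all symbols of $B\subseteq\Sigma$, and let $0\le\ell\le L$. Put $B_\ell=B$. For $j=\ell,\dots,1$, let $c_j(b)$ be the number of symbols of $B_j$ that attend to $b$ in layer $j$, and let $B_{j-1}=B_j\cup\{b: c_j(b)>0\}$. The vectors $c_1,\dots,c_\ell$ are the* attention counts *of $w$ for $B$ and $\ell$.*

The counts record how often each symbol is attended to, but not by whom. The missing information can be recovered.

**Lemma 1.** *Fix a HAT. If two words $w$ and $v$ contain all symbols of $B$ and have the same attention counts for $B$ and $\ell$, then $w^\ell(a)=v^\ell(a)$ for all $a\in B$.*

*Proof.* The counts determine the sets $B_j$. These sets are thus the same for both words, and their symbols occur in both. We show by induction on $j$ that $w^j$ and $v^j$ agree on $B_j$. The case $j=0$ is immediate.

For $a\in B_j$, let $f(a)$ and $f'(a)$ be the symbols that $a$ attends to in layer $j$ on $w$ and on $v$, respectively. The symbols $a,f(a),f'(a)$ lie in $B_{j-1}$, so each enters layer $j$ in the same state on both words. The scores that $a$ gives to $f(a)$ and to $f'(a)$ are therefore the same on both words. The first is maximal on $w$ and the second is maximal on $v$, so they are equal.

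Let $p(b)$ be the first position of $b$ in $w$. Leftmost tie-breaking on $w$ gives $p(f(a))\le p(f'(a))$ for every $a\in B_j$. Since the counts agree,

$$\sum_{a\in B_j}p(f(a))=\sum_{b\in B_{j-1}}c_j(b)\,p(b)=\sum_{a\in B_j}p(f'(a)).$$

Every one of the inequalities is thus an equality. Hence $f=f'$, and $w^j(a)=v^j(a)$ for all $a\in B_j$. □

We say that a pair of states *occurs in layer $\ell$* if it equals $(w^\ell(a),w^\ell(b))$ for some word $w$ and symbols $a,b$ of $w$, possibly equal. Let

$$P=P(k,L)=k^2\prod_{j=1}^{L-1}\binom{k+\min(2^j,k)}{k}.$$

**Lemma 2.** *In a HAT with $L$ layers, at most $P$ pairs occur in each layer $\ell<L$, and at most $P$ final states occur. Moreover,*

$$\log P\le 2^L\big(\log(k/2^L)+4.5\big)\quad\text{if }L\le\lceil\log k\rceil,\tag{2}$$

$$\log P\le 9k+2k(L-\log k)\quad\text{if }L\ge\lceil\log k\rceil.\tag{3}$$

*Proof.* Choose $a,b$ in $k^2$ ways and let $B=\{a,b\}$. The entries of $c_j$ sum to $|B_j|\le\min(2^{\ell-j+1},k)$. There are $\binom{k+m}{k}$ vectors of $k$ non-negative integers with sum at most $m$, so Lemma 1 gives the bound on pairs. Every final state that occurs is a pair occurring in layer $L-1$.

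For Equation 2, put $x=\log(k/2^L)$. For $j<L$ we have $2^j\le k$, and so $\binom{k+2^j}{k}\le(2ek/2^j)^{2^j}$. Using $\sum_{j=1}^{L-1}2^j(L-j)=2^{L+1}-2L-2$, we obtain

$$\log P\le 2(x+L)+\sum_{j=1}^{L-1}2^j\big(\log(2e)+x+L-j\big)\le 2^L\big(x+\log(2e)+2\big).$$

This proves Equation 2, which gives $\log P\le 9k$ at $L=\lceil\log k\rceil$. Each further layer multiplies $P$ by $\binom{2k}{k}\le4^k$, and Equation 3 follows. □

**Lemma 3.** *HATs with $L$ layers recognise at most $2^PP^{LP}$ languages over $\Sigma$.*

*Proof.* Suppose that the states after layer $\ell-1$ have been specified on all words. This fixes the pairs occurring in that layer. The states after layer $\ell$ then depend only on how $\alpha^\ell$ ranks these pairs, with ties allowed. There are at most $P^P$ such rankings. After $L$ layers, there are at most $2^P$ ways to label the occurring final states as accepting or rejecting. □

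*Proof of Theorem 3.1.* Since $P$ is non-decreasing in $L$, Equation 3 gives $\log P\le k\log k-3k$ for all $L\le\frac32\log k-6$, once $k$ is large. As $k!\ge(k/e)^k$, we have $P\le2^{-k}k!$. By Lemma 3, HATs of these depths recognise at most $\exp(k^{O(1)}2^{-k}k!)$ languages in total.

Label the reduced words independently and uniformly at random. By Hoeffding's inequality, a fixed language agrees with the labels on more than a fraction $\frac12+2^{-k/3}$ of the permutations with probability at most $\exp(-2\cdot2^{-2k/3}k!)$. The union bound tends to zero, so almost every labelling defines a suitable language. □

### 3.2 REPRESENTING PROGRAMS AS LAYERS

We now prepare the upper bounds. In Equation 1 the activation is applied only to the attended vector, so we cannot assume that arbitrary scores are available. We use the following class.

**Definition 2.** *A* field *of a state is a function of one of its components. A score $\alpha(s,t)$ is* additive *if it is a sum of terms, each depending on one field of $s$ and one field of $t$.*

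**Lemma 4.** *For all additive scores $\alpha^1,\dots,\alpha^L$ and every $F\subseteq\Sigma_L$, there is a HAT with $L$ layers, ReLU activation and these scores that accepts exactly when the final state of the first position lies in $F$.*

*Proof.* We use *indicator* coordinates $(0,a)$ for $a\in\Sigma$, and $(j,t)$ for $1\le j\le L$ and $t\in\Sigma_{j-1}$. We also use one *rejection* coordinate for each $u\in\Sigma_L\setminus F$. We maintain that the indicator coordinates of $\mathbf x_s$ are 1 at each $(j,s_j)$ and 0 elsewhere. The embedding of $a$ satisfies this and has $-[u_0=a]$ in coordinate $u$.

Take $\mathbf K^\ell=\mathbf O^\ell=\mathbf I$. An additive score is a bilinear form in the indicator coordinates, and this form defines $\mathbf Q^\ell$.

The coordinates $(0,a)$ sum to 1, so constants are linear functions of $\mathbf x_s$. For $s,t\in\Sigma_{\ell-1}$, the number of components in which $s$ differs from $t$ is therefore a linear function of $\mathbf x_s$, namely

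$$\delta_t(\mathbf x_s)=\ell-\sum_{j<\ell}\mathbf x_s[(j,t_j)].$$

Choose $\mathbf V^\ell$ so that attending to $\mathbf x$ adds $\mathrm{ReLU}(1-\delta_t(\mathbf x))$ to coordinate $(\ell,t)$, adds $\mathrm{ReLU}(\delta_{u_\ell}(\mathbf x))$ to coordinate $u$, and adds 0 elsewhere. This maintains the invariant. At the end, coordinate $u$ is $-1$ in state $u$ and non-negative in every other state. We take $\theta=-\frac12$. □

A symbol *knows* a quantity if, on the words under consideration, that quantity is a function of its state. Knowledge is never lost, since a state contains its predecessor.

Under the score $[s_0=t_0]$, every symbol attends to itself, and its entire previous state becomes a field. The next layer can then use an arbitrary score on these previous states. We call such a pair of layers a *step*. In one step, each symbol can *read* the state of the leftmost symbol meeting any condition on their two states, or learn that no symbol meets it. Where constant factors matter, we use single layers.

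**Lemma 5 (Gathering).** *Give each symbol a fixed address in $\{0,1\}^r$, and consider words whose distinct symbols have distinct addresses. After $r$ further layers, every symbol knows the states that all symbols of the word had before these layers.*

*Proof.* In the $j$-th layer, symbol $a$ *prefers* the symbols whose address differs from its own in bit $j$ and agrees with it in bits $j+1,\dots,r$. Use any score depending only on the two symbols that puts the preferred ones above all others.

We claim that after $j$ layers, $a$ knows the earlier states of all symbols of the word that agree with it in bits $j+1,\dots,r$. For $j=0$, the only such symbol is $a$. If $a$ attends to a preferred symbol in layer $j$, then by induction that symbol supplies the states of all the preferred ones. Otherwise, $a$ learns that none occurs. □

**Lemma 6 (Sorting).** *Suppose that the symbols of the word are partitioned into classes of size at most $M\ge2$, and that each symbol knows the name of its class. After $O(\log M)$ further layers, each symbol knows its rank within its class in the order of first occurrence.*

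*Proof.* Fix an alphabetical order on $\Sigma$. Let $a^{(1)},a^{(2)},\dots$ be the members of the class of $a$ that follow it in this order, continuing cyclically. In one step, $a$ reads $a^{(1)}$. If every $a$ knows $a^{(1)},\dots,a^{(i)}$, then reading $a^{(i)}$ extends its list to length $2i$. After $1+\lceil\log M\rceil$ steps, every symbol knows its whole class.

Each class now simulates a sorting network on $M$ wires. A symbol starts on the wire given by its alphabetical index in the class. Its value is its first position in the word, and empty wires have value $+\infty$. Each level takes one step. A symbol at a comparator reads the leftmost member of its class on the comparator's two wires. It moves to the wire for the smaller value if it reads itself, and to the other wire otherwise. Its final wire is its rank. □

### 3.3 EXACT COLLAPSE

We can now answer the question of Section 1.

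**Theorem 3.2.** *HATs over $\Sigma$ recognise exactly the reduction-invariant languages, and $O(\log k)$ layers suffice for each of them. For large $k$, we have $\frac32\log k-6<D(k)\le O(\log k)$.*

*Proof.* Apply Lemma 6 with a single class and $M=k$. Then apply Lemma 5 with distinct addresses of $\lceil\log k\rceil$ bits. The first position now knows which symbols occur and their ranks, so it knows the reduction of the input. By Lemma 4, we can accept any chosen set of reductions. The converse was noted in Section 2.1. In particular, some HAT recognises the language of Theorem 3.1, which gives the lower bound on $D(k)$. □

### 3.4 APPROXIMATE COLLAPSE

The upper bound in Theorem 3.2 inherits the large constant of the sorting network. If a small error is allowed, the network can be confined to a lower-order term.

**Theorem 3.3.** *For all sufficiently large $k$, every reduction-invariant language, and every distribution $\mu$ on words, there is a HAT with $2\log k+O(\log k/\log\log k)$ layers whose error under $\mu$ is at most $2^{1-\sqrt{\log k}}$.*

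Intuitively, the symbols cooperate to sort a sparse sample of *pivots* quickly. Each remaining symbol then locates itself among the pivots by binary search, spending one layer per comparison.

*Proof.* Set

$$\lambda=\big\lceil2^{\sqrt{\log k}}\big\rceil,\qquad\tau=\big\lfloor\tfrac12\log\log k\big\rfloor,\qquad g=2^\tau\,(2^\tau)!,\qquad M=2\lambda^4g .$$

Then $\log M=O(\sqrt{\log k}\,\log\log k)$. Draw independent uniform numbers $y_a,y'_a,y''_a\in(0,1)$ for each $a\in\Sigma$, and build them into the scores. Fix a reduced word $w$, of length $n\le k$. We show that, with probability at least $1-2/\lambda$, the following four phases let the first position know $w$.

*Phase 1: choosing pivots.* In one step, every symbol learns the least value $y$ of $y_a$ over the symbols of $w$. Put $m=\min(k,\lfloor1/(\lambda^2gy)\rfloor)$. If $m\ge1$, assign $a$ to *slot* $\lceil mg\,y'_a\rceil\in\{1,\dots,mg\}$. In a second step, each symbol reads the symbol with least $y''$ in its slot, called the *leader* of that slot. The pivots are the leaders of slots $1,\dots,m$. If $m=0$, there are no slots or pivots, and Phase 2 does nothing.

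We exclude three events.

- The first is $y\notin[1/(\lambda n),\lambda/n]$, which has probability at most $1/\lambda+e^{-\lambda}$. Outside it, $mg\le n/\lambda$ and $m+1>n/(\lambda^3g)$.
- The second is that some slot is empty. Outside the first event, this has probability at most $mg\,e^{-n/(mg)}\le ke^{-\lambda}$ when $m\ge1$.
- The third is that $M$ consecutive symbols of $w$ include no pivot. Assume that the first two events do not happen. If $m=0$, then $n<M$ and this is impossible. Otherwise $m>n/(2\lambda^3g)$. The pairs $(y'_a,y''_a)$ are independent and identically distributed, so, given $m$ and that no slot is empty, the pivots form a uniformly random $m$-subset of the symbols of $w$. The probability is thus at most $n(1-m/n)^M\le ke^{-\lambda}$.

For large $k$, the total is at most $2/\lambda$. From now on, we consider only words for which none of these events happens.

*Phase 2: ranking the pivots.* Place the pivot of slot $i$ on wire $i$ of a sorting network on $m$ wires. Cut the network into $O(\log k/\tau)$ blocks of $\tau$ levels, adding empty levels so that the number of blocks does not depend on $m$.

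In a block, each output wire $o$ depends on a set $I_o$ of at most $2^\tau$ input wires. The relative order of the pivots on $I_o$ determines which of them arrives at $o$. There are at most $mg$ triples $(o,\pi,i)$ in which $\pi$ is an ordering of $I_o$ and $1\le i\le|I_o|$. Assign a distinct slot to each triple. Three steps then simulate the block.

1. For $i<|I_o|$, the leader of $(o,\pi,i)$ reads the leftmost of the pivots on wires $\pi(i)$ and $\pi(i+1)$. It *objects* if it reads the latter.
2. The leader of $(o,\pi,|I_o|)$ looks for an objecting leader with the same $o$ and $\pi$. There is none exactly when $\pi$ is the true order. In that case, it knows which input wire is routed to $o$.
3. Each pivot reads the unique leader that has determined the route of its wire, and so learns its new wire.

After $O(\log k/\tau)$ steps, every pivot knows its rank $\rho\in\{1,\dots,m\}$ among the pivots. Put $\rho=0$ for the other symbols. One layer of self-attention makes $\rho$ a field.

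*Phase 3: binary search.* Let $r=\lceil\log k\rceil$. For a non-pivot $a$, let $z<2^r$ be the number of pivots preceding it. We construct fields $z_0=0,z_1,\dots,z_r$ satisfying

$$z_j\le z<z_j+2^{r-j}.\tag{4}$$

The $j$-th layer of this phase uses the additive score

$$\alpha(s,t)=[s_0=t_0]+\big[\rho(t)=z_{j-1}(s)+2^{r-j}\big].$$

For $a$, the maximisers are $a$ itself and the pivot of rank $z_{j-1}+2^{r-j}$, if there is one. Hence $a$ attends to that pivot if $z\ge z_{j-1}+2^{r-j}$, and to itself otherwise. Given the attended state $t$, define $z_j=\rho(t)$ if $\rho(t)>0$, and $z_j=z_{j-1}(t)$ otherwise. This preserves Equation 4. It also depends on the new component alone, so $z_j$ is a field without any further layer. After $r$ layers, $a$ knows $z=z_r$.

*Phase 4: finishing.* The non-pivots with a given value of $z$ form a class of fewer than $M$ symbols. Put each pivot in a class of its own and apply Lemma 6. Then apply Lemma 5 with $r$ layers. The first position knows the order of the pivots, and the symbols in each gap together with their order. It therefore knows $w$.

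The four phases use $2r+O(\log k/\tau+\log M)$ layers, as required. By Lemma 4, we can accept exactly the final states that decode to a word of the language. Each input is misclassified with probability at most $2/\lambda$ over the random numbers. Averaging over $\mu$, some fixed choice of these numbers has error at most $2/\lambda$. □

## 4 EXTENSIONS

### 4.1 SEVERAL HEADS

In a HAT with $h$ heads, the argument of $\sigma$ in Equation 1 is a sum of $h$ terms, each with its own query, key, value and output matrices. Let $\widetilde D_h(k)$ be the least $L$ such that at most $L$ layers suffice for error at most $1/4$, for every reduction-invariant language and every distribution. Section 3 places $\widetilde D_1(k)$ between $\frac32\log k-6$ and $(2+o(1))\log k$. The gap closes as $h$ grows.

**Theorem 4.1.** *For each fixed $h$, as $k\to\infty$,*

$$\frac{\log k}{\log(h+1)}+\frac{\log k}{\log(e(h+1))}-O(1)\;\le\;\widetilde D_h(k)\;\le\;(2+o(1))\frac{\log k}{\log(h+1)} .$$

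*Proof.* Each new component is now the $h$-tuple of attended states. Implied constants may depend on $h$.

For the lower bound, let $c_j(b)$ count the pairs $(a,i)$ such that $a\in B_j$ and head $i$ of $a$ attends to $b$. The proof of Lemma 1 applies, with the sums taken over these pairs. We have $|B_{j-1}|\le(h+1)|B_j|$, and the entries of $c_j$ sum to $h|B_j|$. So the number of pairs occurring in any layer $\ell\le L$ is at most

$$P_h=k^2\prod_{j=0}^{L-1}\binom{k+n_j}{k},\qquad n_j=h\min\big(2(h+1)^j,k\big).$$

A factor with $n_j<hk$ has logarithm at most $n_j\log(e(h+1)k/n_j)$. These $n_j$ form a geometric progression, so their contributions sum to $O(k)$. Every other factor equals $\binom{(h+1)k}{k}\le(e(h+1))^k$. Thus

$$\log P_h\le O(k)+k\log(e(h+1))\cdot\max\Big(0,\;L-\frac{\log k}{\log(h+1)}\Big).$$

For $L$ below the stated bound, with a suitable $O(1)$ term, we get $P_h\le2^{-k}k!$. Choosing one ranking per head in Lemma 3 gives at most $2^{P_h}P_h^{hLP_h}$ languages, and we conclude as in Theorem 3.1.

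For the upper bound, Lemma 4 holds if, for a tuple $t=(t^1,\dots,t^h)$, we replace $\delta_t(\mathbf x)$ by $\sum_i\delta_{t^i}(\mathbf x^i)$, where $\mathbf x^i$ is the vector attended to by head $i$. Steps are simulated by giving all heads the same score. Put $r=\lceil\log k/\log(h+1)\rceil$.

In Lemma 5, use addresses with $r$ digits in base $h+1$. Head $i$ prefers the addresses whose $j$-th digit exceeds its own by $i$ modulo $h+1$ and whose later digits agree with its own.

In Phase 3, head $i$ uses the rank $z_{j-1}+i(h+1)^{r-j}$. Let $z_j$ be the largest $\rho$ among the attended states if this is positive. Otherwise, all heads have returned the symbol's own state, from which we copy $z_{j-1}$. Then $z_j$ is a field, and $z_j\le z<z_j+(h+1)^{r-j}$. Searching and gathering each take $r$ layers, and the rest of the proof of Theorem 3.3 is unchanged. □

This quantifies the cost of omitting positional encodings. On permutations, a positional encoding can supply the position as one more initial component in Lemma 4. Gathering alone then realises every classification of permutations in $\lceil\log k/\log(h+1)\rceil$ layers. Without positions, the required depth is larger by a factor of at least $\frac32-o(1)$ for one head. For approximate classification, the factor tends to exactly 2 as first $k$ and then $h$ tend to infinity.

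### 4.2 GENERIC WEIGHTS

We return to a single head. A HAT is *tie-free* if $\alpha^\ell(s,t)\ne\alpha^\ell(s,t')$ whenever $t_0\ne t'_0$. This is the typical case.

**Proposition 1.** *For ReLU activation and any fixed depth and dimensions, Lebesgue-almost all weights give a tie-free HAT.*

*Proof.* Fix $\ell,s,t,t'$ with $t_0\ne t'_0$, and fix which ReLUs are active in computing $\mathbf x_s,\mathbf x_t,\mathbf x_{t'}$. The difference of the two scores is then a polynomial in the weights. Setting all value matrices to zero in this polynomial leaves $\mathbf x_{s_0}\mathbf Q^\ell((\mathbf x_{t_0}-\mathbf x_{t'_0})\mathbf K^\ell)^T$, which is not identically zero. Ties are thus confined to finitely many null sets. □

It is well known that attention without positions, masking or tie-breaking cannot see order (see, e.g., Zuo & Guerzhoy, 2024). For such HATs, our bounds locate the collapse up to an additive constant.

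**Theorem 4.2.** *Tie-free HATs recognise exactly the languages determined by the first symbol and the set of symbols of a word. Each such language has a tie-free HAT with $\lceil\log k\rceil$ layers. For large $k$, some require more than $\log k-3$ layers, even if ties are allowed.*

*Proof.* Without ties, induction on $\ell$ shows that $w^\ell(a)$ depends only on $a$ and the set of symbols of $w$. Conversely, the scores in Lemma 5 can be chosen tie-free. After $\lceil\log k\rceil$ layers, the first position knows its own symbol and the set of symbols, and Lemma 4 applies.

If $L\le\log k-3$, then $x=\log(k/2^L)\ge3$, and Equation 2 gives $\log P\le k2^{-x}(x+4.5)\le15k/16$. By Lemma 3, these depths yield only $2^{o(2^k)}$ languages. There are $2^{2^k-1}$ languages determined by the set of symbols alone. □

One target in the experiments of Anonymous (2027), $\phi_{pr}$, accepts $p_1p_2p_3$ and rejects $p_1p_3p_2$. At every depth, it is therefore represented only by a null set of weights. This is consistent with their finding that no trained model was equivalent to it.

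### 4.3 SUFFICIENT REASONS

Let $R(k,L)$ be the largest number of distinct sufficient reasons $\Phi^w_T$ that a HAT $T$ with $L$ layers has as $w$ varies. Equivalently, it is the largest number of final states reached by the first position.

**Theorem 4.3.** *For all $k\ge2$ and $L\ge1$, with absolute implied constants,*

$$\log R(k,L)=\begin{cases}\Theta\big(2^L\log(2k/2^L)\big)&\text{if }2^L\le k,\\[2pt] \Theta\big(k\cdot\min(1+L-\log k,\ \log k)\big)&\text{if }2^L\ge k.\end{cases}$$

*Proof.* The upper bounds follow from Lemma 2 and from the fact that there are at most $e\,k!$ reduced words.

Suppose that $2^L\le k$. Give each address in $\{0,1\}^L$ to at least $q=\lfloor k/2^L\rfloor$ symbols. By Lemma 5, the final state determines the set of symbols of any word that uses at most one symbol per address. There are at least $(q+1)^{2^L}-1$ such sets. Since $(q+1)^2\ge2k/2^L$, the first case follows.

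Suppose that $2^L\ge k$, and let $r=\lceil\log k\rceil$. Lemma 5 gives $2^k-1$ final states with $r$ layers, and further layers never merge states. Choose an integer $C$ such that Lemma 6 uses at most $Ci$ layers when $M=2^i$, and put

$$i=\min\big(\lfloor(L-r)/C\rfloor,\ \lfloor\log k\rfloor\big).$$

If $i\ge1$, divide $\Sigma$ into $\lfloor k/M\rfloor$ classes of size $M=2^i$, with any remaining symbols as singletons. Sorting and then gathering distinguishes at least

$$(M!)^{\lfloor k/M\rfloor}\ge \big(M^{M/2}\big)^{k/(2M)}=2^{ik/4}$$

permutations. Together, the two constructions give $\log R(k,L)=\Omega(k(1+i))$, which proves the second case. □

For example, at $L=\lceil\log k\rceil$ the last auxiliary alphabet has at least $k^k$ symbols, but at most $2^{9k}$ of them can occur, whatever the weights.

## 5 CONCLUSION

A leftmost HAT without positional encoding or masking can use $\Theta(\log k)$ layers over $k$ symbols. Collecting information takes about $\log k$ layers, and recovering order through tie-breaking provably takes at least half as many again, up to an additive constant. Our results concern depth alone: the constructions have dimension at least exponential in $k$, and the hard languages are obtained by counting. We have not determined the leading constant for a single head. For approximation it lies between $\frac32$ and 2, and we do not know whether exact equivalence requires more.
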